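# The CQ Algorithm Cannot Attain the Accelerated Worst-Case Rate with Any Nonnegative Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that no choice of nonnegative stepsizes gives the CQ algorithm the dimension-free worst-case rate of accelerated methods for the split feasibility problem. There is an absolute constant $\sigma>1$ with the following property. For every large condition number $\kappa$ and every small $\varepsilon$, one polyhedral problem of high dimension forces every nonnegative stepsize sequence to spend $\Omega(\kappa^{\sigma}\log(1/\varepsilon))$ iterations to reach accuracy $\varepsilon$. Methods with momentum need only $O(\kappa\log(1/\varepsilon))$. The problem is fixed before the stepsizes, so the bound covers self-adaptive rules, exact line searches, random rules and rules with full knowledge of the data. Planar examples give stronger barriers, valid also for negative stepsizes, for a class of half-space relaxations and for methods that treat two output sets one at a time.

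**MSC:** 47H09; 65K05; 90C25; 90C60
**Keywords:** split feasibility problem; CQ algorithm; self-adaptive technique; line search; lower bound

## 1. Introduction

Given nonempty closed convex sets $C\subset\mathbb R^N$, $Q\subset\mathbb R^M$ and a real $M\times N$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.$$
Put $f(x)=\frac12\|(I-P_Q)Ax\|^2$ and $F=\nabla f=A^T(I-P_Q)A$. In 2002, Byrne [2] proposed the CQ algorithm, which is the projected gradient method for $f$. With variable stepsizes it reads as follows.

**Algorithm 1.1.** Take $x_0\in C$. For $k\ge0$, choose $\beta_k\ge0$ and set
$$x_{k+1}=P_C\big(x_k-\beta_kF(x_k)\big).\tag{1.1}$$

In 2004, Yang [3] replaced $C$ and $Q$ by half-spaces $C_k$ and $Q_k$. We write $f_k,F_k$ for the corresponding versions of $f,F$. Much subsequent work concerns the stepsize. Qu and Xiu [4] used an Armijo line search, and López et al. [5] introduced the self-adaptive rule
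$$\beta_k=\rho_k\frac{f_k(x_k)}{\|F_k(x_k)\|^2},\qquad 0<\rho_k<4,\tag{1.2}$$
together with its analogue for (1.1). In 2020, Saelii, Kesornprom and Cholamjiak [6] sought a further speed-up by adding a second step.

**Algorithm 1.2.** With $\beta_k$ as in (1.2) and $0<t_k<2$, set $y_k=x_k-\beta_kF_k(x_k)$ and
$$x_{k+1}=P_{C_k}\big(y_k-t_k\alpha_kF_k(y_k)\big),\qquad \alpha_k=\frac{\langle F_k(x_k)-F_k(y_k),\,y_k-x_k\rangle}{\|F_k(y_k)\|^2}.$$

Since $F_k$ is monotone, $\alpha_k\le0$, so the second step goes backward. These works raise a basic question: how much speed can be gained by designing stepsizes?

The benchmark is Nesterov's momentum method [7], in the projected form of Beck and Teboulle [8]. If $\|A\|\le1$ and $\Gamma\ne\emptyset$, its iterates lie in $C$ and satisfy
$$f(x_k)\le\frac{2\,d(x_0,\Gamma)^2}{(k+1)^2}.\tag{1.3}$$
Algorithm 1.1 with $\beta_k=1$ gives only $O(1/k)$.

Stepsizes alone can close at least part of this gap. Young [9] obtained full acceleration for unconstrained quadratics. The silver stepsizes of Altschuler and Parrilo [10] give the rate $O(k^{-\log_2(1+\sqrt2)})$ for smooth convex functions, and Bok and Altschuler [11] extended this to projected gradient methods. Random stepsizes give full acceleration, asymptotically, for separable smooth strongly convex functions [12].

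For *predetermined* stepsizes, Tsai et al. [13] proved anytime lower bounds, Ma and Chen [14] excluded the rate $O(k^{-2})$, and Jeong and Hong [15] showed that the silver rate is sharp. In these results the hard function is chosen after the stepsizes, so they do not apply to self-adaptive rules or line searches. The distinction matters, because an adaptive rule beats the silver rate in the unconstrained case [16]. Oracle lower bounds such as those of [17] cannot decide the question either, since they apply equally to momentum methods.

In this paper, we show that Algorithm 1.1 cannot match (1.3), however its nonnegative stepsizes are obtained. There are absolute constants $\sigma>1$ and $c_2>0$ such that, for each $K$, a single polyhedral SFP with $\|A\|\le1$ and $d(x_0,\Gamma)=1$ satisfies
$$\inf_{\beta_0,\dots,\beta_{K-1}\ge0}\ \min_{k\le K}f(x_k)\ \ge\ c_2K^{-2/\sigma}.$$
Its dimension grows with $K$. Theorem 3.5 gives the corresponding bound in terms of the condition number. Section 4 treats half-space methods such as Algorithm 1.2, with stepsizes of either sign.

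## 2. Preliminaries

We write $d(x,S)$ for the distance from $x$ to $S$, $|S|$ for the Lebesgue measure of $S\subset\mathbb R$, and $\log^+=\max\{\log,0\}$.

**Definition 2.1.** An SFP is *$\kappa$-regular* if $\|A\|\le1$, $\Gamma\neq\emptyset$ and
$$d(x,\Gamma)\le\kappa\,d(Ax,Q)\qquad\text{for all }x\in C.$$

On such a problem, (1.3) shows that the momentum method halves $d(x,\Gamma)$ within $4\kappa$ iterations. With restarts, it reduces this distance by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations.

We use the standard description of the projection onto a closed convex cone $C$. If $p\in C$, $\langle v,p\rangle=0$ and $\langle v,y\rangle\le0$ for all $y\in C$, then
$$P_C(p+v)=p.\tag{2.1}$$
Moreover, $P_C$ is positively homogeneous.

The next lemma is an elementary inequality of Remez type. Its constant does not depend on the degree.

**Lemma 2.2.** *Let $\pi$ be a nonconstant real polynomial all of whose roots lie in $[1,2]$. For $y>0$ and $0<s\le1$,*
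$$\int_1^2\log^+\frac{sy}{|\pi(r)|}\,dr\ \ge\ \frac s3\int_1^2\log^+\frac{y}{|\pi(r)|}\,dr.$$

*Proof.* Since all roots are real, $[1,2]$ splits into finitely many intervals on each of which $|\pi|$ is monotone and vanishes at one endpoint. Consider one such interval, and suppose by symmetry that its root $z$ is the left endpoint. On it, the set $\{|\pi|\le y\}$ has the form $[z,z+\ell]$.

Write $\log|\pi(r)|=\log(r-z)+\phi(r)$. The function $\phi$ is concave on $(z,z+\ell]$, being a constant plus a sum of logarithms of distances to roots. As $|\pi|$ is increasing, $\phi'(z+\ell)\ge-1/\ell$. Hence $\phi'\ge-1/\ell$ on $(z,z+\ell]$, and so $\phi(r)\le\phi(z+\ell)+1$. It follows that
$$|\pi(r)|\le 3y\,\frac{r-z}{\ell},\qquad z\le r\le z+\ell.$$
Summing over the intervals gives $|\{|\pi|\le sy\}|\ge\frac s3|\{|\pi|\le y\}|$ within $[1,2]$, for every $y>0$. The lemma now follows from
$$\int_1^2\log^+\frac y{|\pi|}\,dr=\int_0^\infty\big|\{r\in[1,2]:|\pi(r)|\le ye^{-u}\}\big|\,du.\qquad\blacksquare$$

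The following identity is a scale-invariant form of the equalization property of the arcsine law, which underlies [9, 12].

**Lemma 2.3.** *The integral $\int_a^\infty\log|1-t|\,t^{-3/2}dt$ is zero for $a=0$ and positive for $a>0$.*

*Proof.* For $a=0$, the substitution $t=u^{-2}$ gives $2\int_0^\infty\log|1-u^{-2}|\,du$. The integrand has the continuous antiderivative
$$(u-1)\log|u-1|+(u+1)\log(u+1)-2u\log u,$$
which tends to $0$ at both ends. The second claim follows because $\log|1-t|$ is negative for $0<t<2$ and positive for $t>2$. ∎

## 3. A Hard Problem and the Lower Bound

We first build blocks on which (1.1) reduces to a scalar recursion. The iterate lies on a ray, and each overshoot sends it to the next ray of a chain. Most rays have the same curvature, while a proportion $\delta$ have a smaller one. The hard problem contains all such chains. Compared with a quadratic, an ordinary overshoot shrinks the error by an extra relative amount of order $\delta$. In return, the exceptional rays preserve part of the error at steps that would otherwise annihilate it. We show that this second effect has order $\sqrt\delta$.

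Fix an integer $K\ge1$ and a number $0<\delta\le1/100$, and put $L=5/\delta$. The value of $\delta$ will be an absolute constant, chosen in Lemma 3.4.

**Definition 3.1.** Let $\mu\in(0,1]$, $r\in[1,2]$ and $\omega=(\omega_0,\dots,\omega_K)\in\{0,1\}^{K+1}$. The *block* with these parameters is the following SFP.

In $\mathbb R^{K+5}$, take unit vectors $u_0,u_1$ with $\langle u_0,u_1\rangle=\frac12$, and orthonormal vectors $b_0,b_1,z_0,\dots,z_K$ orthogonal to both. Define the unit vectors
$$e_j=(-1)^j\sqrt{1-2\delta}\;u_{\omega_j}+\sqrt\delta\,b_{\omega_j}+\sqrt\delta\,z_j,\qquad 0\le j\le K.$$
If $\omega_j=0$, call ray $j$ *fast* and put $r_j=r$. If $\omega_j=1$, call it *slow* and put $r_j=1$. For $0\le j<K$, let
$$\gamma_j=-\langle e_j,e_{j+1}\rangle=\begin{cases}1-3\delta,&\omega_j=\omega_{j+1},\\ \frac12-\delta,&\omega_j\ne\omega_{j+1},\end{cases}$$
and define
$$a_*=\frac{1-\delta}{\sqrt\delta}\big(\sqrt r\,b_0+b_1\big),\qquad a_j=a_*+\sqrt{\delta r_j}\,z_j-\frac{\gamma_j\sqrt{r_j}+(1-\delta)\sqrt{r_{j+1}}}{\sqrt\delta}\,z_{j+1}.$$
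All these vectors satisfy $\|a_i\|^2\le 3/\delta+2\delta+8/\delta\le12/\delta$. For $i\in\{*,0,\dots,K-1\}$, put
$$n_i=\Big(a_i,\sqrt{L^2-\|a_i\|^2}\Big)\in\mathbb R^{K+6}.$$
Finally, set
$$C=\Big\{\sum_{j=0}^K \lambda_je_j:\lambda_j\ge0\Big\},\qquad Q=\{y:\langle n_i,y\rangle\le0\text{ for all }i\},\qquad Ax=\sqrt\mu\,(x,0).$$

**Lemma 3.2.** *Every block has the following properties.*

*(i) $d(Ax,Q)\ge\frac{\sqrt\mu}{2L}\|x\|$ for all $x\in C$.*

*(ii) Let $x=Xe_j$ with $X\ge0$ and $j<K$. For $\beta\ge0$ and $\tau=\beta\mu r_j/L^2$,*
$$P_C(x-\beta F(x))=\begin{cases}(1-\tau)X\,e_j,&\tau\le1,\\ \gamma_j(\tau-1)X\,e_{j+1},&\tau>1.\end{cases}$$

*Proof.* By construction, $\langle a_*,e_l\rangle=(1-\delta)\sqrt{r_l}$ for all $l$, and
$$\langle a_j,e_l\rangle=\begin{cases}\sqrt{r_j},&l=j,\\-\gamma_j\sqrt{r_j},&l=j+1,\\(1-\delta)\sqrt{r_l},&\text{otherwise.}\end{cases}\tag{3.1}$$

(i) For $x=\sum\lambda_le_l\in C$, we have
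$$d(Ax,Q)\ge\frac{\langle n_*,Ax\rangle}{L}\ge\frac{(1-\delta)\sqrt\mu}{L}\sum_l\lambda_l\ge\frac{\sqrt\mu}{2L}\|x\|.$$

(ii) By homogeneity we may take $X=1$. The projection of $(e_j,0)$ onto the half-space $\{\langle n_j,\cdot\rangle\le0\}$ is
$$y=(e_j,0)-\sqrt{r_j}\,n_j/L^2.$$
For $i\ne j$, we have $\langle a_i,e_j\rangle\le(1-\delta)\sqrt{r_j}$ and
$$\langle n_i,n_j\rangle\ge L^2-24/\delta\ge(1-\delta)L^2.$$
Thus $\langle n_i,y\rangle\le0$, so $y\in Q$ and $y=P_Q(e_j,0)$. Consequently,
$$\beta F(e_j)=\tau d_j,\qquad\text{where } d_j=a_j/\sqrt{r_j}.$$

Put $v=e_j-d_j$ and $v'=-d_j-\gamma_je_{j+1}$. By (3.1),
$$\langle v,e_j\rangle=\langle v,e_{j+1}\rangle=\langle v',e_{j+1}\rangle=0,\qquad\langle v',e_j\rangle=\gamma_j^2-1<0.$$
For $l\notin\{j,j+1\}$, we claim that
$$\langle d_j,e_l\rangle\ge\max\big\{|\langle e_j,e_l\rangle|,\ \gamma_j|\langle e_{j+1},e_l\rangle|\big\}.\tag{3.2}$$
The inner product of two distinct vectors $e_i$ has absolute value at most $1-\delta$, and at most $\frac12$ if one is fast and the other slow. If $\omega_l=\omega_j$, the left side of (3.2) equals $1-\delta$, which suffices. If $\omega_l\ne\omega_j$, the left side is at least $(1-\delta)/\sqrt2>\frac12$. The right side is then at most $\frac12$, because $\omega_{j+1}$ differs from $\omega_j$ or from $\omega_l$. This proves (3.2).

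Hence $v$ and $v'$ have nonpositive inner products with every point of $C$. Now apply (2.1) to
$$e_j-\tau d_j=(1-\tau)e_j+\tau v\qquad(0\le\tau\le1)$$
and to
$$e_j-\tau d_j=\gamma_j(\tau-1)e_{j+1}+v+(\tau-1)v'\qquad(\tau>1).\qquad\blacksquare$$

Give $\omega$ the probability $\mathsf P(\omega)$ under which its entries are independent and equal to $1$ with probability $\delta$. For stepsizes $\beta_i\ge0$, write $h_i=\beta_i/L^2$. Let $x_k^{\mu,r,\omega}$ be the iterates of (1.1) on the block, started at $e_0$, and put
$$E_k(\mu,r)=\sum_\omega\mathsf P(\omega)\,\|x_k^{\mu,r,\omega}\|^2,\qquad k\le K.$$
To estimate $E_k$, define for $t\ge0$, $t\neq1$,
$$w_0(t)=\int_1^2\log|1-rt|\,dr,\qquad g(t)=\begin{cases}0,&t<\frac12,\\ \log(1-t)-w_0(t),&\frac12\le t<1,\\ \log\min\{1,8(t-1)\},&t>1,\end{cases}$$
and
$$w(t)=w_0(t)+\frac{\sqrt\delta}{150}\,g(t)-4\delta\,\mathbf 1_{\{t>1/2\}}.$$

**Lemma 3.3.** *Let $k\le K$, and suppose that $h_i\mu\ne1$ for all $i<k$. Then*
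$$\frac12\int_1^2\log E_k(\mu,r)\,dr\ \ge\ -4\delta+\sum_{i<k}w(h_i\mu).$$

*Proof.* Put $t_i=h_i\mu$, and let $n$ be the number of indices $i<k$ with $t_i>\frac12$. Cut the list $0,\dots,k-1$ after every index with $t_i>1$. This produces consecutive groups $G$. Each group ends with its only index satisfying $t_i>1$, except the last group, which has no such index and may be empty. Let
$$p_G(r)=\prod_{i\in G}(1-rt_i).$$

Fix $r$, and label each group fast or slow in any way. The labels determine an initial segment of $\omega$ as follows. The ray on which a group begins receives that group's label. So does every ray entered at a step of the group with $t_i\le1$. By Lemma 3.2, a step with $t_i>1$ moves to a new ray under either label, and this ray begins the next group.

A slow group uses exactly one ray and contributes the factor $|p_G(1)|$ to $\|x_k\|$. A fast group contributes $|p_G(r)|$. The remaining factors are the numbers $\gamma_j$. There are at most $n$ of them, since a change of ray requires $t_i>\frac12$.

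We now multiply $\|x_k\|^2$ by the probability of this initial segment. The probabilities of the fast rays and the factors $\gamma_j^2$ between two fast rays contribute at least
$$\big[(1-\delta)(1-3\delta)^2\big]^{n+1}\ge e^{-8\delta(n+1)}.$$
Each slow ray has probability $\delta$ and takes part in at most two changes of ray, each with $\gamma_j^2\ge\frac15$. It therefore contributes at least $\theta^2$, where $\theta=\sqrt\delta/5$. Choosing the better label in every group, we obtain
$$E_k(\mu,r)\ge e^{-8\delta(n+1)}\prod_G\max\{|p_G(r)|,\ \theta|p_G(1)|\}^2.$$
Thus, for almost every $r$,
$$\frac12\log E_k(\mu,r)\ge-4\delta(n+1)+\sum_{i<k}\log|1-rt_i|+\sum_G\log^+\frac{\theta|p_G(1)|}{|p_G(r)|}.\tag{3.3}$$

Consider one group. An index with $t_i<\frac12$ satisfies $(1-t_i)/(1-rt_i)\ge1$. If the group ends with a value $t>1$, then
$$\frac{t-1}{rt-1}\ge\frac{t-1}{2t-1}\ge\frac y{10},\qquad\text{where }y=\min\{1,8(t-1)\}.$$
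For the last group put $y=1$. In both cases,
$$\frac{|p_G(1)|}{|p_G(r)|}\ge\frac{y}{10|\pi(r)|},\qquad \pi(r)=\prod_{i\in G,\ 1/2\le t_i<1}\frac{1-rt_i}{1-t_i}.$$
All roots of $\pi$ lie in $[1,2]$, so Lemma 2.2 with $s=\theta/10$ gives
$$\int_1^2\log^+\frac{\theta|p_G(1)|}{|p_G(r)|}\,dr\ge\frac\theta{30}\int_1^2\log^+\frac y{|\pi(r)|}\,dr\ge\frac{\sqrt\delta}{150}\sum_{i\in G}g(t_i).$$
The last step uses $\log^+\ge\log$. If $\pi\equiv1$, the middle integral is zero and both inequalities still hold. Integrating (3.3) completes the proof. ∎

The next lemma is where the gain of order $\sqrt\delta$ outweighs the loss of order $\delta$.

**Lemma 3.4.** *There are absolute constants $\delta\in(0,1/100]$, $\sigma\in(1,2)$ and $B>0$ such that*
$$\int_{\mu_0}^1w(h\mu)\,\mu^{-1-\sigma/2}\,d\mu\ge-B\qquad\text{for all }h\ge0,\ 0<\mu_0<1.$$

*Proof.* For $1\le\sigma<2$ and $a\ge0$, let
$$J_\sigma(a)=\int_a^\infty w(t)\,t^{-1-\sigma/2}dt.$$
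The integral converges absolutely, since $w(t)=O(t)$ at $0$, $w(t)=O(\log t)$ at infinity, and the singularity at $1$ is logarithmic.

We first estimate the contribution of $g$. For $t=1/(1+u)$ with $0<u<1$, direct integration gives
$$g(t)=1+(1-u)\log u-(1-u)\log(1-u).$$
The measure $t^{-3/2}dt$ becomes $(1+u)^{-1/2}du$, whose density lies between $1/\sqrt2$ and $1$. Hence
$$\int_{1/2}^1g(t)\,t^{-3/2}dt\ge2(\sqrt2-1)-\frac34+\frac1{4\sqrt2}>\frac14.$$
Also,
$$\int_1^\infty g(t)\,t^{-3/2}dt\ge\int_1^{9/8}\log(8(t-1))\,dt=-\frac18.$$

By Lemma 2.3 and Fubini's theorem, the continuous function $W(a)=\int_a^\infty w_0(t)t^{-3/2}dt$ vanishes at $0$ and is positive for $a>0$. Therefore
$$J_1(0)\ge\frac{\sqrt\delta}{1200}-8\sqrt2\,\delta,\qquad \sup_{a\ge0}|J_1(a)-W(a)|=O(\sqrt\delta).$$
Fix $\delta$ so small that $J_1(0)>0$ and $J_1>0$ on $[\frac12,3]$. Since $w\le0$ on $[0,\frac12)$, we have $J_1\ge J_1(0)$ there. Thus $J_1>0$ on $[0,3]$.

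By dominated convergence, $J_\sigma\to J_1$ uniformly as $\sigma\downarrow1$. Fix $\sigma\in(1,2)$ with
$$m:=\min_{[0,3]}J_\sigma>0.$$
On $[3,\infty)$ we have $w\ge\log2-4\delta>0$, so $J_\sigma$ decreases to $0$ there. Choose $H\ge3$ with $J_\sigma(H)\le m$.

The integral in the lemma equals
$$h^{\sigma/2}\big(J_\sigma(h\mu_0)-J_\sigma(h)\big).$$
For $h\ge H$ this is nonnegative. For $h<H$ it is at least $-B$, where $B=H^{\sigma/2}\max J_\sigma$. ∎

We can now prove the main theorem.

**Theorem 3.5.** *There are absolute constants $\sigma>1$ and $c_1,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ and every integer $K\ge1$, there exist a finite-dimensional $\kappa$-regular SFP and a point $x_0\in C$ such that $C$ and $Q$ are polyhedral cones, $\Gamma=\{0\}$, $\|x_0\|=1$, and for **all** $\beta_0,\dots,\beta_{K-1}\ge0$ the iterates of Algorithm 1.1 satisfy*
$$\|x_k\|\ \ge\ \frac12\exp\Big(-\frac{c_1k}{\kappa^{\sigma}}\Big),\qquad 0\le k\le K.$$

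*Proof.* Take $\delta,\sigma,B$ from Lemma 3.4. Put $\kappa_0=4L$ and $\mu_0=(2L/\kappa)^2\le\frac14$. On $D=[\mu_0,1]\times[1,2]$, consider the probability measure
$$d\nu=Z^{-1}\mu^{-1-\sigma/2}\,d\mu\,dr,\qquad Z=\frac2\sigma\big(\mu_0^{-\sigma/2}-1\big)\ge\frac12\mu_0^{-\sigma/2}.$$
For any given stepsizes, Lemma 3.3 applies to all but finitely many $\mu$. Jensen's inequality and Lemmas 3.3 and 3.4 give
$$\int E_k\,d\nu\ge\exp\Big(\int\log E_k\,d\nu\Big)\ge\exp\big(-8\delta-4Bk\mu_0^{\sigma/2}\big).\tag{3.4}$$

Next we replace $\nu$ by a finitely supported measure that works for all stepsizes at once. Put $s_i=h_i/(1+h_i)$ and
$$\widetilde E_k(s,\mu,r)=E_k(\mu,r)\prod_{i<k}(1+h_i)^{-2}.$$
In this normalization, step $i$ on ray $j$ multiplies the norm by $|1-s_i-s_i\mu r_j|$. If the expression inside the absolute value is negative, the step also changes the ray and multiplies by $\gamma_j$. This description defines $\widetilde E_k$ on the compact set $[0,1]^k\times D$.

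The function $\widetilde E_k$ is continuous. Indeed, fix $\omega$. Near a point where no factor vanishes, the sequence of rays is constant. At any other point, the sequence of rays is locally constant up to the first vanishing factor, and all later factors are bounded by $2$, so the product tends to $0$.

For fixed $s$, a factor can vanish only if $\mu$ or $\mu r$ takes one of finitely many values. Hence $\int\widetilde E_k\,d\nu$ is positive. It is continuous in $s$, so it has a positive minimum on $[0,1]^k$. By uniform continuity, its Riemann sums converge uniformly in $s$. Thus there are finitely many points $(\mu^{(l)},r^{(l)})\in D$ and weights $\nu_l>0$ with sum $1$ such that
$$\sum_l\nu_lE_k(\mu^{(l)},r^{(l)})\ge\frac12\int E_k\,d\nu\tag{3.5}$$
for all $k\le K$ and all nonnegative stepsizes.

Take one block for each pair $(l,\omega)$, with parameters $(\mu^{(l)},r^{(l)},\omega)$. Let $C$ and $Q$ be the products of the corresponding cones, and let $A$ be block diagonal. Then $\|A\|\le1$, and Lemma 3.2(i) gives
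$$d(Ax,Q)\ge\frac{\sqrt{\mu_0}}{2L}\|x\|=\frac{\|x\|}{\kappa},\qquad x\in C.$$
So $\Gamma=\{0\}$ and the problem is $\kappa$-regular.

Let $x_0$ have the component $\sqrt{\nu_l\mathsf P(\omega)}\,e_0$ in block $(l,\omega)$. Then $\|x_0\|=1$. Iteration (1.1) acts blockwise and is positively homogeneous, so $\|x_k\|^2$ equals the left side of (3.5). Since $e^{-8\delta}\ge\frac12$, (3.4) and (3.5) yield
$$\|x_k\|^2\ge\frac14\exp\big(-4B(2L)^\sigma k\,\kappa^{-\sigma}\big).$$
The theorem follows with $c_1=2B(2L)^\sigma$. ∎

**Corollary 3.6.** *The following statements hold for Algorithm 1.1.*

*(i) For $\kappa\ge\kappa_0$ and $0<\varepsilon<\frac12$, there are a $\kappa$-regular SFP and a starting point with $d(x_0,\Gamma)=1$ for which every nonnegative stepsize sequence needs at least $c_1^{-1}\kappa^\sigma\log\frac1{2\varepsilon}$ iterations to reach $d(x_k,\Gamma)\le\varepsilon$.*

*(ii) There is an absolute constant $c_2>0$ such that, for each $K\ge1$, some SFP and starting point with $\|A\|\le1$ and $d(x_0,\Gamma)=1$ satisfy $\min_{k\le K}f(x_k)\ge c_2K^{-2/\sigma}$ for all nonnegative stepsizes.*

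*Proof.* For (i), apply Theorem 3.5 with $K$ larger than the stated number. For (ii), take $\kappa=\kappa_0K^{1/\sigma}$. Then $\|x_k\|\ge\frac12\exp(-c_1\kappa_0^{-\sigma})$ for $k\le K$, and $f(x_k)\ge\|x_k\|^2/(2\kappa^2)$. ∎

Only iterations are counted here. The bounds therefore hold even if unlimited computation is spent on each stepsize, and they hold for every outcome of a random rule.

## 4. Examples

In this section, we consider related methods whose stepsizes may be negative. As in [3, 6], let $C=\{c\le0\}$ and $Q=\{q\le0\}$ for convex functions $c,q$, and put
$$C_k=\{x:c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y:q(Ax_k)+\langle\eta_k,y-Ax_k\rangle\le0\},$$
where $\xi_k\in\partial c(x_k)$ and $\eta_k\in\partial q(Ax_k)$. For every $y$, the vector $P_{C_k}y-y$ is a multiple of $\xi_k$, and $F_k(y)$ is a multiple of $A^T\eta_k$. Hence the relaxed methods of [3–6] all satisfy
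$$x_{k+1}\in x_k+\operatorname{span}\{\xi_k,A^T\eta_k\}.\tag{4.1}$$

**Example 4.1.** The backward step of Algorithm 1.2 can cancel its forward step. Let $N=M=1$, $A=1$, $c\equiv-1$, $q(y)=y$ and $\rho_k=t_k=1$. From $x_k=1$ we get $\beta_k=\frac12$, $y_k=\frac12$, $\alpha_k=-1$ and $x_{k+1}=1\notin\Gamma$. Thus [6, Theorem 3.2] needs further restrictions on its parameters. Its proof uses $\alpha_k\ge0$ in deriving inequality (3.6) there.

The next two examples show that, for the methods considered in them, no real stepsizes improve the order of the classical rate. They are in the spirit of the zigzag examples of Wolfe [18] and Goffin [19], which concern particular stepsize rules.

Now let $0<\delta\le\frac14$ be arbitrary and $x_0=(0,1)$. For $x=(u,s)\in\mathbb R^2$, put
$$q_\pm(x)=\max\{\pm u+\delta s,\ 2(|u|-\delta s)\},\qquad q=\max\{q_+,q_-\},\qquad\psi(x)=s+\delta|u|.$$
Then $q(x)\ge\delta\|x\|$, $\psi$ is sublinear, and $\psi(x)\le2\|x\|$. If $v=(z,1)$ with $|z|\le\delta$ is orthogonal to $\eta$, then
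$$\psi(x-\beta\eta)\ge\langle v,x-\beta\eta\rangle=\langle v,x\rangle\qquad\text{for all }\beta\in\mathbb R.\tag{4.2}$$

**Example 4.2.** Take $A=I$, $c\equiv-1$ and $q$ as above, and let $\eta_k$ be the gradient of an affine piece of $q$ active at $x_k$. Then every sequence satisfying (4.1) obeys
$$\|x_k\|\ge\tfrac12(1-6\delta^2)^k.$$

Indeed, let $x_k=(u,s)$ with $\psi(x_k)>0$. The chosen piece is $2(\chi u-\delta s)$ or $\chi u+\delta s$, where $\chi=\pm1$ and $\chi u=|u|$. In the first case, (4.2) with $v=(\chi\delta,1)$ gives $\psi(x_{k+1})\ge\psi(x_k)$. In the second case $|u|\le3\delta s$, and $v=(-\chi\delta,1)$ gives
$$\psi(x_{k+1})\ge\psi(x_k)-2\delta|u|\ge(1-6\delta^2)\psi(x_k).$$

The order $\delta^2$ is sharp. The relaxed CQ step with (1.2) and $\rho_k=2$ is $x_{k+1}=P_{Q_k}x_k$, and it gives $\|x_{k+1}\|^2\le(1-\delta^2/5)\|x_k\|^2$.

**Example 4.3.** The same barrier occurs with exact projections when two output sets are treated one at a time. Let $C=\mathbb R^2$, $Ax=(x,0)\in\mathbb R^3$,
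$$Q_\pm=\{(x,t):q_\pm(x)\le t\},\qquad F_\pm=A^T(I-P_{Q_\pm})A.$$
Consider $x_{k+1}=x_k-\beta_kF_{i_k}(x_k)$ with arbitrary $i_k\in\{+,-\}$ and $\beta_k\in\mathbb R$. Then
$$\|x_k\|\ge\tfrac12(1-14\delta^2)^k.$$

To see this, suppose that $\psi(x_k)>0$. By symmetry take $i_k=+$, and assume $Ax_k\notin Q_+$, since otherwise the point does not move. The projection of $Ax_k$ onto $Q_+$ is $(y,q_+(y))$, where $q_+(y)>0$ and
$$F_+(x_k)=x_k-y=q_+(y)\eta,\qquad\eta\in\partial q_+(y).$$
Write $y=(u,s)$.

Suppose first that the piece $u+\delta s$ is inactive at $y$. If $u=0$, then $s<0$ and $\psi(\eta)\le0$, which contradicts $\psi(x_k)>0$. So $\eta=2(\chi,-\delta)$ with $\chi=\operatorname{sign}u$, and the first coordinate of $x_k$ also has sign $\chi$. Then (4.2) with $v=(\chi\delta,1)$ gives $\psi(x_{k+1})\ge\psi(x_k)$.

Suppose next that this piece is active. Then $-\delta s<u\le3\delta s$, $q_+(y)\le4\delta s$, and $\eta$ lies on the segment from $(1,\delta)$ to $(2,-2\delta)$. Hence $\psi(\eta)\le2\delta$ and
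$$\psi(x_k)\le\psi(y)+q_+(y)\psi(\eta)\le(1+11\delta^2)s.$$
Some $v=(z,1)$ with $|z|\le\delta$ is orthogonal to $\eta$, so
$$\psi(x_{k+1})\ge\langle v,y\rangle\ge(1-3\delta^2)s\ge(1-14\delta^2)\psi(x_k).$$

This order is again sharp. Since $\max_\pm d(Ax,Q_\pm)\ge\delta\|x\|/3$, taking $\beta_k=1$ and the more distant set gives $\|x_{k+1}\|^2\le(1-\delta^2/9)\|x_k\|^2$.

## 5. Conclusions

We have shown that the CQ algorithm with arbitrary nonnegative stepsizes is polynomially slower, in the worst case, than methods with momentum. This remains true when the stepsizes are chosen optimally for the given problem. Since (1.1) is a projected gradient method, the same conclusion holds for projected gradient descent on smooth convex functions. For the methods of Examples 4.2 and 4.3, even negative stepsizes give no improvement in order.

The proof of Theorem 3.5 gives an exponent $\sigma$ only very slightly larger than $1$, and the dimension of the hard problem is at least exponential in $K$. It also uses the projection onto $C$ and the condition $\beta_k\ge0$ in an essential way. We do not determine the optimal exponent, and the theorem makes no claim about the case $C=\mathbb R^N$ or about negative stepsizes in (1.1).
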